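\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Under ETH, Revenue Is Harder than Welfare\\ in $K$-anonymous Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We separate revenue from welfare in $K$-anonymous signaling for second price auctions. Welfare has a randomized polynomial-time approximation with ratio $e/(e-1)+o(1)$. Assuming the (randomized) Exponential Time Hypothesis, every polynomial-time algorithm for revenue has ratio at least $e/(e-1)+\gamma$, where $\gamma>0$ depends only on the exponent of its running time. This holds with known valuations. With three possible valuation profiles, we prove NP-hardness with an absolute constant $\gamma$. We also give a randomized $2.32$-approximation for revenue, for any fixed number of profiles.
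\end{abstract}

\section{Introduction}

An ad exchange that wants to protect its users can announce a group of at least $K$ categories in place of the user's own category. Chen, Qin and Liu \cite{cql} asked how these groups should be chosen. For welfare, a group needs one advertiser who values it. For revenue it needs two, and they may want it for different reasons. A shoe seller and a tent seller compete for `outdoor sports' only if it contains both enough runners and enough campers. Does this need for balance make revenue harder to approximate?

The known lower bounds do not distinguish the two objectives. When the number of signals is bounded, Dughmi, Immorlica and Roth \cite{dughmi} proved that both are NP-hard to approximate below $e/(e-1)$. They matched this ratio for welfare and obtained $6.47$ for revenue. For $K$-anonymous schemes, \cite{cql} gives the same lower bound for welfare, which passes to revenue by duplicating each bidder. It also gives ratios $2e/(e-1)$ for welfare and $6e/(e-1)\approx9.49$ for revenue, and asks for improvements of both. With no constraint on signals, revenue has a $2$-approximation for pure schemes \cite{ghosh} and can be optimized exactly for mixed schemes \cite{emek,ms}.

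We show that the two objectives differ. Assuming the Exponential Time Hypothesis (ETH, in its randomized form for randomized algorithms), the ratio $e/(e-1)+o(1)$ is attainable in polynomial time for welfare and is not attainable for revenue. The lower bound also holds in the model of \cite{dughmi}, even for mixed schemes. As far as we know, it is the first lower bound above $e/(e-1)$ in either model with known valuations. Its margin is very small and shrinks as the exponent of the running time grows. Thus it does not exclude a sequence of ever slower polynomial-time algorithms whose ratios tend to $e/(e-1)$. For pure schemes with three valuation profiles, we exclude this too.

Section 2 defines the problems. Section 3 gives the welfare algorithm. Section 4 proves the two lower bounds for revenue and then gives a $2.32$-approximation. Section 5 lists what remains open.

\section{Problem Formulation}

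There are $n$ bidders and $m$ categories, which we call items. Item $j$ has probability $p_j$ and value $v_{ij}\ge0$ to bidder $i$. Write $V_{ij}=p_jv_{ij}$ and $V_i(S)=\sum_{j\in S}V_{ij}$. A scheme sends signal $S$ on item $j$ with probability $\phi(j,S)$, and then a second price auction is held. The welfare of signal $S$ is the largest of the $n$ numbers $\sum_jV_{ij}\phi(j,S)$, and its revenue is the second largest. Both are summed over signals.

A scheme is \emph{pure} if $\phi(j,S)\in\{0,1\}$, so that it partitions the items into bundles. General schemes are called \emph{mixed}. A \emph{$K$-anonymous} scheme is a pure scheme whose bundles all have at least $K$ items. A \emph{cardinality constrained} scheme uses at most $\kappa$ signals. The number $K\le m$, or $\kappa$, is part of the input, and $L$ denotes the input length. An $\alpha$-approximation obtains at least $1/\alpha$ of the optimum in expectation.

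Valuations are \emph{known} if there is a single matrix $V$. More generally, $V$ may be drawn from a given distribution on $J$ \emph{profiles}, independently of the item and after the scheme is fixed. We then maximize the expected objective.

We use two simple facts. First, adding items to a bundle lowers neither its welfare nor its revenue. Second, the pure cardinality constrained problem reduces to the $K$-anonymous problem by \emph{padding}: if there are $m_0$ items, set $K=m_0$ and add worthless items until there are $\kappa m_0$ in total.

\section{Welfare Maximization}

This section gives the easy side of the separation. What matters is that the exponent of the running time stays fixed while the error tends to zero. A valuation is XOS if it is a maximum of nonnegative additive functions.

\begin{prop}\cite{ds,feige09}\label{prop:xos}
Items can be allocated among XOS valuations with approximation ratio $e/(e-1)$ for total value, in randomized polynomial time, given demand queries and queries for a maximizing additive function.
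\end{prop}

\begin{thm}\label{thm:welfare}
For any fixed number of profiles, $K$-anonymous welfare maximization has a randomized polynomial-time approximation with ratio $e/(e-1)+O(1/\sqrt{\log L})$.
\end{thm}

\begin{proof}
We may assume known valuations: create one bidder for each choice of a winner in every profile, whose valuation is the expected valuation of the chosen winner.

Let $\eps=1/\lceil\sqrt{\log L}\rceil$. Splitting a bundle does not lower welfare, so some optimal scheme has all sizes in $[K,2K)$. Round each size down to the form $K+\lfloor a\eps K\rfloor$ with $a$ an integer, keeping the winner's best items. Then round each nonzero count of bundles of a given size down to the form $\lceil(1+\eps)^a\rceil$, keeping the best bundles. A fraction $(1-\eps)^2$ of the welfare survives. There are only $O(\eps^{-1}\log L)^{1/\eps+1}=L^{o(1)}$ resulting patterns of sizes, and we try all those of total size at most $m$.

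For each bundle of size $s$ in the pattern, create a slot with valuation
\[
f_s(S)=\max_i\ \max_{S'\subseteq S,\ |S'|\le s}V_i(S').
\]
This is XOS, and both kinds of queries are answered by sorting the items for each $i$. Apply Proposition~\ref{prop:xos}, and let each slot keep only its maximizing set $S'$. Since the slot sizes sum to at most $m$, the other items suffice to fill every slot to its size $s\ge K$. Put any remaining items anywhere.
\end{proof}

\section{Revenue Maximization}

\subsection{Hardness Results}

Our reductions start from a 1-in-3-SAT formula. It is satisfiable if some assignment makes exactly one of the three literals in each clause true. Let $N$ be its number of variables plus clauses. By the sparsification lemma \cite{ipz} and the usual linear-size reduction from 3SAT, ETH gives a $\delta_0>0$ such that satisfiability cannot be decided in time $O(2^{\delta_0N})$.

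\begin{thm}\label{thm:main}
Assume ETH. For every $c\ge1$ there is a $\gamma>0$ such that no algorithm running in time $O(L^c)$ is an $\left(\frac e{e-1}+\gamma\right)$-approximation for $K$-anonymous revenue maximization with known valuations. The same holds for cardinality constrained revenue maximization, with either pure or mixed schemes. Under randomized ETH, these statements hold for randomized algorithms.
\end{thm}

The reduction combines three set systems. The first is a coverage instance in which about $1/e$ of the points stay uncovered. We add \emph{teams} of two bidders that, for a satisfiable formula, use a small fraction $\eta$ of these points. Where points are covered, a team can only take value away from other bidders. Where points are uncovered, one member is served for free, but serving its partner requires solving a second covering problem with $k$ sets. Perfect solutions of that problem would only bring the ratio to $1-1/e+O(\eta^2)$, and imperfect ones lose a term linear in $\eta$. The third system keeps the members of a team together and makes every signal costly.

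We begin with Feige's multi-prover system, stated as a labeling problem.

\begin{prop}\cite[Section 2]{feige98}\label{prop:lc}
For every $\ell\ge2$ and $\delta>0$, a formula can be mapped in polynomial time to a $d$-regular hypergraph with ordered edges $E=(v_1,\dots,v_\ell)$ of distinct vertices, together with maps $\pi_{E,p}:\Sigma\to[R]$ for $p\in[\ell]$. The numbers $d$, $|\Sigma|$ and $R\ge3$ depend only on $\ell$ and $\delta$. If the formula is satisfiable, some labeling $\sigma$ of the vertices makes the $\ell$ values $\pi_{E,p}(\sigma(v_p))$ equal on every edge. Otherwise, every labeling makes them pairwise distinct on all but at most a $\delta$ fraction of the edges.
\end{prop}

Let $\nu$ be the number of vertices and $\mathcal E$ the set of edges. Take an alphabet $A$ consisting of $1,\dots,\ell$ and $s$ \emph{blank} symbols. Put
\[
w=\ell+s,\qquad \eta=s/w,\qquad \Omega=\mathcal E\times A^R.
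\]
For a vertex $v$ and a label $a$, define the \emph{cover set}
\[
T(v,a)=\{(E,z): \text{for some $p$, $v$ is the $p$th vertex of $E$ and } z_{\pi_{E,p}(a)}=p\}.
\]
We say that this set has \emph{position} $p$ and \emph{direction} $\pi_{E,p}(a)$ in $E$. Every cover set has size $D=dw^{R-1}\ge w^2$, and $\nu D=(1-\eta)|\Omega|$. If the formula is satisfiable, the $\nu$ sets $T(v,\sigma(v))$ have a common direction $r(E)$ in each edge $E$. They partition the points $(E,z)$ for which $z_{r(E)}$ is not blank.

An edge \emph{clashes} for a family of cover sets if two members have the same direction but different positions in it.

\begin{lemma}\label{lem:cover}
Fix a rational $\eta\in[0,1/10]$ and $\eps>0$. One can choose constants $\ell,s,\delta$, with $s/w=\eta$ and $w$ as large as desired, so that the following holds for every unsatisfiable formula and every family $\mathcal F$ of at most $18\nu$ cover sets.
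\begin{enumerate}
\item[(a)] At most an $\eps/2$ fraction of the edges clash.
\item[(b)] Suppose each of $X_1,X_2,\dots$ is empty or is formed by unions and intersections from at most six members of $\mathcal F$. Then the fraction of $\Omega$ outside $\bigcup_iX_i$ is at least $\exp(-\sum_i|X_i|/|\Omega|)-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vertices of an average edge have at most $18\ell$ labels in $\mathcal F$ in total. So all but an $\eps/4$ fraction of the edges have at most $72\ell/\eps$. Give each vertex a random label from its list, or any label if the list is empty. A clashing edge with at most $72\ell/\eps$ labels gets two equal projections with probability at least $(\eps/72\ell)^2$. Taking $\delta=(\eps/4)(\eps/72\ell)^2$ proves (a).

Fix an edge $E$ and a uniform $z\in A^R$. Let $\mu_i\le6/w$ be the probability that $(E,z)\in X_i$, and let $\mu_E=\sum_i\mu_i$. If $E$ does not clash, each direction $r$ is used with at most one position $p(r)$. The events $(E,z)\in X_i$ are then increasing functions of the independent bits $\mathbf 1[z_r=p(r)]$. By Harris's inequality \cite{harris}, for large $w$ none of them occurs with probability at least
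\[
\prod_i(1-\mu_i)\ge e^{-(1+\eps/2)\mu_E}\ge e^{-\mu_E}-\eps/2 .
\]
Average over $E$, and use (a) and the convexity of $e^{-x}$.
\end{proof}

Taking disjoint copies of the hypergraph preserves Proposition~\ref{prop:lc}. So we may multiply $\nu$ and $|\Omega|$ by any integer without changing $w$, $D$ or Lemma~\ref{lem:cover}.

The second system uses the method of Karthik, Laekhanukit and Manurangsi \cite{klm}. We include a proof because we need an uncovered fraction that is independent of $N$.

\begin{lemma}\label{lem:small}
For every $k$ there is a rational $\rho\in(0,1)$ with the following property. In time $N^{O_k(1)}2^{N/k}$ one can construct a set $G$ of size $N^{O_k(1)}$ and a family $\mathcal G$ of at most $2k\cdot2^{N/k}$ subsets of $G$. If the formula is satisfiable, some $k$ members cover $G$. Otherwise, any $30k$ or fewer members cover at most $(1-\rho)|G|$ points.
\end{lemma}

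\begin{proof}
Split the variables into $k$ groups of size at most $\lceil N/k\rceil$. For an assignment $\alpha$ to group $i$, let $a_i(\alpha)$ be the vector over $\mathbb F_3$ that counts the literals made true by $\alpha$ in each clause. When $i=1$, subtract $1$ from every coordinate. Then $(\alpha_1,\dots,\alpha_k)$ satisfies the formula exactly when $\sum_ia_i(\alpha_i)=0$.

Let $B=(30k)^k$. Take the least $q$ with $3^q\ge4B$ and the smallest field $F$ of characteristic $3$ with $|F|\ge4NB$. A \emph{hash} reads a vector as the coefficients of a polynomial, evaluates it at a point of $F$, and applies an $\mathbb F_3$-linear map $F\to\mathbb F_3^q$. The family $\Psi$ of all such choices has size $|F|^{q+1}$. Each hash is linear. A random hash sends a fixed nonzero vector to zero with probability at most $N/|F|+3^{-q}\le1/(2B)$.

Let $\mathcal X$ consist of the tuples $(X_1,\dots,X_k)$ of subsets of $\mathbb F_3^q$ with $0\notin X_1+\dots+X_k$. Set $G=\Psi\times\mathcal X$, and let $\mathcal G$ consist of the sets
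\[
\Gamma(i,\alpha)=\{(\psi,X):\psi(a_i(\alpha))\notin X_i\}.
\]
The $k$ sets of a satisfying assignment cover $G$, because their hashed vectors sum to zero.

Now suppose the formula is unsatisfiable, and choose at most $30k$ sets. Their assignments combine into at most $B$ sums $\sum_ia_i(\alpha_i)$, all nonzero. At least half of the hashes $\psi$ keep all these sums nonzero. For such a $\psi$, let $X_i$ consist of the values $\psi(a_i(\alpha))$ of the chosen sets of group $i$. Then $(\psi,X)$ lies in $G$ and is uncovered. So $\rho=1/(2|\mathcal X|)$ works.
\end{proof}

The third system attaches an arbitrary finite set $\mathcal U$ of \emph{types} to a coverage instance. Apply Lemma~\ref{lem:cover} with no blanks and error $\eps'$, obtaining a ground set $\Omega'$ and $\nu'$ vertices. Give each pair $(T,u)$ of a cover set and a type its own nonzero vector $\xi_{T,u}\in\mathbb F_2^g$, with $g$ as small as possible. Put $Z=\Omega'\times\mathbb F_2^g$, and define the \emph{tags}
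\[
S(T,u,b)=T\times\{\zeta:\langle\xi_{T,u},\zeta\rangle=b\},\qquad b\in\{0,1\}.
\]
Each tag has size $|Z|/(2\nu')$, and two different tags share at most half of their points.

\begin{lemma}\label{lem:tags}
If the formula is satisfiable, then for any types $u_1,\dots,u_{\nu'}$ there are cover sets $T_1,\dots,T_{\nu'}$ such that the $2\nu'$ tags $S(T_a,u_a,b)$ partition $Z$.

If it is unsatisfiable, consider any list of $2\nu'y\le3\nu'$ six-tuples of tags, of which $2\nu'\beta$ contain two different tags. For $z\in Z$, let $f(z)$ be the maximum, over the tuples, of the fraction of entries that contain $z$. Then
\[
\frac1{|Z|}\sum_zf(z)\le1-\frac1e+\frac{y-1}e-\frac{\beta^2}{10^6}+\eps'.
\]
\end{lemma}

\begin{proof}
For the first claim, take $\nu'$ cover sets that partition $\Omega'$.

For the second, define level $l$ of a tuple as the set of points lying in at least $l$ of its entries. Let $y_l|Z|$ be the sum of the sizes of level $l$ over all tuples. Then $\sum_{l=1}^6y_l=6y\le9$. Also $y_1-y_6\ge\beta$, since the union of two different tags exceeds their intersection by at least the size of one tag.

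Apply Lemma~\ref{lem:cover}(b) for each fixed $\zeta$, and average using convexity. This shows that the levels $l$ together cover at most a fraction $1-e^{-y_l}+\eps'$ of $Z$. The function $f$ is the average of the indicators of these six unions. On $[0,9]$, Taylor's theorem gives
\[
e^{-x}\ge\frac{2-x}e+\frac{e^{-9}}2(x-1)^2.
\]
The claim follows from $\sum_l(y_l-1)^2\ge\beta^2/2$ and $e^{-9}/24>10^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$, and take $G,\mathcal G,\rho$ from Lemma~\ref{lem:small}. Construct $\Omega$ by Lemma~\ref{lem:cover} with
\[
\eta=\rho/10,\qquad\eps=\eta\rho/100,\qquad w\ge10^8k/(\eta\rho).
\]
A \emph{line} $\lambda$ in direction $r$ consists of $w$ points $(E,z)$ that differ only in $z_r$. Let $\lambda^\circ$ be its $s$ points at which $z_r$ is blank. The types are the pairs $(\lambda,\Gamma)$ of a line and a set $\Gamma\in\mathcal G$. Construct tags for these types with $\eps'=\eta\rho w/(20kD)$. By taking disjoint copies of the two hypergraphs beforehand, we arrange that $\nu'=k|\Omega|/w$. Put
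\[
W=2\nu'D,\qquad\kappa=\nu+2\nu'.
\]
Then $W/|\Omega|=2kD/w$ depends only on $k$, and $\eps'W=\eta\rho|\Omega|/10$. Since $\nu\le|\Omega|/D\le\nu'$, we have $\kappa\le3\nu'$.

\medskip\noindent\emph{The auction.}
At most $\kappa$ signals are allowed. The items are the points of $Z$ and of two disjoint copies $P,Q$ of $\Omega\times G$. All values not listed below are zero.
\begin{itemize}
\item Each cover set $T\subseteq\Omega$ has two identical \emph{cover bidders}. They value each item of $T\times G\subseteq P$ at $1/|G|$.
\item Each tag, of type $(\lambda,\Gamma)$, has a team of two bidders. Both value each item of the tag at $W/|Z|$, for a total of $D$. The \emph{left} bidder also values each item of $\lambda^\circ\times G\subseteq P$ at $1/|G|$. The \emph{right} bidder also values each item of $\lambda\times\Gamma\subseteq Q$ at $\eta/|G|$.
\end{itemize}
A team member's total value outside $Z$ is at most $s$.

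\medskip\noindent\emph{A satisfiable formula.}
The $\nu$ bundles $T(v,\sigma(v))\times G\subseteq P$ earn at least $(1-\eta)|\Omega|$. The lines in the directions $r(E)$ partition $\Omega$, and these bundles use none of their blank points. Take $\Gamma_1,\dots,\Gamma_k$ covering $G$, and partition $G$ into sets $G_i\subseteq\Gamma_i$.

Pairing each of these lines with each $\Gamma_i$ gives $\nu'$ types. By Lemma~\ref{lem:tags}, $Z$ splits into two tags for each of them. Make each tag a bundle. To the first tag for $(\lambda,\Gamma_i)$, add $\lambda^\circ\times G_i\subseteq P$ and $\lambda\times G_i\subseteq Q$. This raises the values of both team members by $s|G_i|/|G|$. The additions earn $s$ per line, or $\eta|\Omega|$ in total. We have a pure scheme with $\kappa$ bundles and revenue at least $W+|\Omega|$.

\medskip\noindent\emph{An unsatisfiable formula.}
Take any mixed scheme with at most $\kappa$ signals, and fix two highest bidders for each signal. The revenue of a signal is at most the value of either of them. We assign a vector $f_S$ of item values to each signal $S$.
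\begin{enumerate}
\item If one of the two is a cover bidder, $f_S$ is the valuation of one such bidder. Let $C\subseteq\Omega$ be the union of the cover sets selected in this way, and let $U=1-|C|/|\Omega|$.
\item If the two form a team with line $\lambda$, then $f_S$ is the left bidder's valuation when $\lambda^\circ\subseteq C$. Otherwise it is the right bidder's valuation, and we call $S$ a \emph{right signal}.
\item If they belong to different teams, $f_S$ is the average of their valuations on $Z$, and is zero elsewhere.
\end{enumerate}
Let $n_1,n_2,n_3$ count the three cases, and put $x=n_1D/|\Omega|$. Since $\sum_S\phi(j,S)=1$, the revenue is at most
\begin{equation}\label{eq:dual}
\sum_j\max_Sf_S(j)+n_3s.
\end{equation}
We bound the sum separately on $P$, $Q$ and $Z$.

On $P$, every $f_S$ vanishes outside $C\times G$. So $P$ contributes at most
\begin{equation}\label{eq:P}
(1-U)|\Omega|.
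\end{equation}

On $Z$, represent each signal of case 2 or 3 by the tags of its two bidders, each repeated three times. Apply Lemma~\ref{lem:tags} with $2\nu'y=n_2+n_3$ and $2\nu'\beta=n_3$. The bound on the number of signals gives
\[
(y-1)W\le(\nu-n_1)D=(1-\eta-x)|\Omega|.
\]
Since $s^2\le D$, we also have
\[
n_3s-\frac{W\beta^2}{10^6}=2\nu'\Big(\beta s-\frac{D\beta^2}{10^6}\Big)\le5\cdot10^5\nu'.
\]
Thus $Z$ and the last term of \eqref{eq:dual} together contribute at most
\begin{equation}\label{eq:Z}
\Big(1-\frac1e+\eps'\Big)W+\frac{1-\eta-x}e|\Omega|+5\cdot10^5\nu'.
\end{equation}

Our goal is the bound
\begin{equation}\label{eq:goal}
\text{revenue}\le\Big(1-\frac1e\Big)(W+|\Omega|)-\frac{\eta\rho}{10}|\Omega|.
\end{equation}
If $n_1>18\nu$, then $x>16$. In that case \eqref{eq:goal} follows from \eqref{eq:Z}, because $P$ and $Q$ contribute at most $(1+\eta)|\Omega|$. So assume $n_1\le18\nu$. Lemma~\ref{lem:cover} then applies to the selected cover sets, and $U\ge e^{-x}-\eps$.

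On $Q$, only right signals matter. The items above one point of $\Omega$ contribute at most $\eta$. Consider the line $\lambda$ of a right signal, in direction $r$, in an edge that does not clash. A cover set of another direction contains all of $\lambda$ or none of it. As $\lambda^\circ\not\subseteq C$, every selected set of another direction misses $\lambda$. The selected sets of direction $r$ all have the same position. Hence $|\lambda\cap C|\le1$. Counting clashing edges in full, the points of $C$ therefore contribute at most $\eps|\Omega|+3\nu'$.

The lines of the right signals have total size at most $\kappa w\le3k|\Omega|$. So at most $|\Omega|/10$ points lie on more than $30k$ of them, counted with multiplicity. By Lemma~\ref{lem:small}, every other point contributes at most $\eta(1-\rho)$. Altogether $Q$ contributes at most
\begin{equation}\label{eq:Q}
\eta\big(U-\rho(U-1/10)\big)|\Omega|+\eps|\Omega|+3\nu'.
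\end{equation}

Put $\theta=1-\eta+\eta\rho$. Add \eqref{eq:P}, \eqref{eq:Z} and \eqref{eq:Q}, and use $U\ge e^{-x}-\eps$. The revenue is at most $(1-1/e+\eps')W+\Phi|\Omega|$, where
\[
\Phi=1-\theta e^{-x}+\frac{1-\eta-x}e+\frac{\eta\rho}{10}+2\eps+\frac{10^6k}w.
\]
The last three terms sum to at most $0.13\eta\rho$. Convexity gives $\theta e^{-x}\ge(2-x+\ln\theta)/e$. Moreover $\ln\theta\ge-\eta+\eta\rho-\eta^2=-\eta+0.9\eta\rho$. Hence
\[
\Phi\le1-\frac1e-\frac{0.9\eta\rho}e+0.13\eta\rho\le1-\frac1e-\frac{\eta\rho}5.
\]
Together with $\eps'W=\eta\rho|\Omega|/10$, this proves \eqref{eq:goal}.

\medskip\noindent\emph{Running time.}
The ratio of $W+|\Omega|$ to the bound \eqref{eq:goal} equals $e/(e-1)+2\gamma$ for some $\gamma>0$ that depends only on $k$. Padding gives a $K$-anonymous instance with the same gap. Even after padding, there are at most $N^{O_k(1)}2^{N/k}$ bidders and items. So the instance is constructed in time $N^{O_k(1)}2^{2N/k}$.

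Running an $O(L^c)$-time algorithm of ratio $e/(e-1)+\gamma$ and evaluating its output now decides the formula in time $N^{O_{k,c}(1)}2^{O(cN/k)}$. For $k$ large in terms of $c/\delta_0$, this contradicts ETH. A randomized algorithm never earns more than the optimum, so on a satisfiable formula it exceeds the bound \eqref{eq:goal} with probability $\Omega(\gamma)$. A constant number of repetitions then contradicts randomized ETH.
\end{proof}

\begin{remark}
Without blanks, the cover sets are those of Feige's reduction for maximum coverage \cite{feige98}, and Lemma~\ref{lem:cover} adapts his analysis. Case 2 above is the step that has no counterpart for welfare. We choose which team member to charge after seeing the whole scheme.
\end{remark}

With a little uncertainty about valuations, tags alone give a margin that does not depend on the running time.

\begin{prop}\cite{petrank}\label{prop:3dm}
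There is a constant $\delta_1>0$ for which it is NP-hard to distinguish three-dimensional matching instances with a perfect matching from those in which every matching covers at most a $1-\delta_1$ fraction of the elements.
\end{prop}

\begin{thm}\label{thm:three}
There is an absolute constant $\gamma_0>0$ such that, with three equally likely profiles, it is NP-hard to approximate $K$-anonymous revenue within $e/(e-1)+\gamma_0$.
\end{thm}

\begin{proof}
By padding, it suffices to consider pure schemes with at most $\kappa$ bundles. Let $M=10^7/\delta_1$ and $\eps'=\delta_1/(40(M+1))$. From one formula, construct a matching instance as in Proposition~\ref{prop:3dm}, and tags whose types are its triples. Taking copies, we may assume that each of its three sides has $\nu'$ elements. Put $\kappa=2\nu'$.

The items are two copies of the elements, indexed by $b\in\{0,1\}$, and four copies $Z_0,\dots,Z_3$ of $Z$. Each tag $S(T,u,b)$ has a team. In profile $i\in\{1,2,3\}$, both members spread a value of $M$ evenly over the tag in $Z_0$. The left member also values the $i$th element of $u$, in copy $b$, at $1$. The right member also spreads a value of $1$ evenly over the tag in $Z_i$. For a satisfiable formula, a perfect matching and Lemma~\ref{lem:tags} give revenue at least $(M+1)\kappa$.

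Suppose the formula is unsatisfiable. For each bundle, list the tags of its two highest bidders in each profile. Call the bundle \emph{clean} if all six are equal, and let $\beta\kappa$ bundles be unclean. The expected revenue of an unclean bundle is at most the average of the six values on $Z_0$, plus $1$. By Lemma~\ref{lem:tags}, the values on $Z_0$ of all bundles and these extra terms total at most
\[
\kappa\Big(M\big(1-\tfrac1e+\eps'\big)-\frac{M\beta^2}{10^6}+\beta\Big)
\le\kappa\Big(M\big(1-\tfrac1e+\eps'\big)+\frac{\delta_1}{40}\Big).
\]
In profile $i$, a clean bundle earns more than its value on $Z_0$ only if it holds the $i$th element of its triple. The excess is then at most its value on $Z_i$. If $x_i\kappa$ clean bundles hold that element, Lemma~\ref{lem:tags} bounds their total excess by $\kappa(1-1/e+(x_i-1)/e+\eps')$.

The clean bundles that hold all three elements form a matching in each copy, so $x_1+x_2+x_3\le3-\delta_1$. Averaging over profiles, the revenue is at most
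\[
\kappa\Big((M+1)\big(1-\tfrac1e\big)+\frac{\delta_1}{20}-\frac{\delta_1}{3e}\Big).
\]
Since $3e<20$, this is a constant gap beyond $e/(e-1)$.
\end{proof}

\subsection{Approximation Approach}

The algorithms of \cite{cql,dughmi} obtain revenue by merging the signals of a scheme with high welfare. We round a linear program for revenue directly. The rounding gives each item to the first bundle that claims it. It is modeled on contention resolution for matchings, where the same constant $(1-e^{-2})/2$ appears \cite{gl}.

\begin{thm}\label{thm:alg}
For any fixed number $J$ of profiles, $K$-anonymous revenue maximization has a randomized polynomial-time $2.32$-approximation.
\end{thm}

\begin{proof}
Absorb the probabilities of the profiles into the values, and scale the values to integers. Assume that the optimum $OPT$ is positive. Let $\eps$ be a small constant with $1/\eps$ an integer. Constants in $O(\cdot)$ may depend on $J$.

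A \emph{plan} names two distinct bidders and a target for each profile. A target is zero or a power of $1+\eps$ between $1/2$ and the sum of all values. The \emph{worth} of the plan is the sum of its $J$ targets. A plan makes $2J$ \emph{demands} $(V,r)$, each consisting of a named bidder's valuation and its target. A set \emph{meets} the plan if, for every demand with $r>0$, its value is at least $r$ after item values are rounded down to multiples of $\eps r/m$. There are polynomially many plans. Every bundle meets one that is worth at least $1-2\eps$ times its revenue.

\medskip\noindent\emph{Step 1: guess the heavy bundles.}
Rank the bundles of an optimal scheme by decreasing revenue. For some $h\in\{\eps^{-2a}:a=0,\dots,1/\eps-1\}$, the ranks in $(h,h/\eps^2]$ earn at most $\eps\,OPT$. Call the first $h$ bundles \emph{heavy} and those after rank $h/\eps^2$ \emph{light}. Every guess below is made by enumeration, and we return the best scheme found.

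If no bundle is light, the number of bundles is bounded by a constant. Guess all their plans. A dynamic program over the items, recording the sizes and rounded values of the bundles, then finds revenue at least $(1-2\eps)OPT$.

Otherwise $m\ge hK/\eps^2$. Guess $\tau\in[\eps^2OPT/h,\,2\eps^2OPT/h]$, which bounds the revenue of each light bundle. For each heavy bundle $g$, guess its plan and the set $B_g$ formed by its $1/\eps$ best items for each demand (all its items, if it has fewer). Let $B=\bigcup_gB_g$. For a demand $(V,r)$ of $g$, put $\bar V_j=\min(V_j,\eps r)$. The bundle still reaches $r$ when its items outside $B_g$ are valued by $\bar V$. Indeed, if any of them is truncated, then $V(B_g)\ge r$ already.

\medskip\noindent\emph{Step 2: solve a linear program.}
A \emph{configuration} $b$ consists of a plan of worth $r_b\le\tau$ and a set $S_b$ that meets it, avoids $B$ and has at least $K$ items. Maximize $\sum_br_bx_b$ over $x,y\ge0$ subject to
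\begin{align*}
\sum_{b:\,j\in S_b}x_b+\sum_gy_{gj}&\le1&&\text{for each }j\notin B,\\
V(B_g)+\sum_{j\notin B}y_{gj}\bar V_j&\ge r&&\text{for each demand $(V,r)$ of each heavy }g.
\end{align*}
The optimum is at least $1-2\eps$ times the revenue of the light bundles. Separation in the dual asks for a cheapest set of at least $K$ items that meets a given plan, which is again a dynamic program. So the ellipsoid method finds an optimal solution with polynomial support.

For a demand of $g$, write $Y(S)=\sum_{j\in S}y_{gj}\bar V_j$, and let $Y$ be this sum over all $j\notin B$. Delete every configuration with $|S_b|>\eps m$, or with $Y(S_b)>\eps Y$ for some demand of a heavy bundle. We have $\sum_bx_b|S_b|\le m$ and $\sum_bx_bY(S_b)\le Y$. So the deleted $x$-mass is at most $(2Jh+1)/\eps$, and the objective drops by $O(\eps)OPT$.

\medskip\noindent\emph{Step 3: round.}
Run independent Poisson clocks during the time interval $[0,0.999]$. The clock of configuration $b$ has rate $x_b$. Each of its rings forms a new bundle from the items of $S_b$ that are still free. A clock of rate $y_{gj}$ gives item $j$, if free, to heavy bundle $g$, which starts with $B_g$. Add clocks that set single items aside, so that every $j\notin B$ is claimed at total rate exactly $1$.

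Charge $|S_b|$ for each ring of a configuration, and $1$ for every other ring. The total charge has mean at most $0.999m$ and variance at most $\eps m^2$. Also $hK+|B|=O(\eps)m$. By Chebyshev's inequality, the charge plus $hK+|B|$ is at most $m$ with probability $1-O(\eps)$, even if one extra ring is added. In that event the unused items suffice to fill all bundles to size $K$, and the rest can go anywhere. Otherwise we output one bundle of all items.

Consider a ring of $b$ at time $t$. By the Mecke formula for Poisson processes \cite{lp}, the other rings keep their original distribution. In a profile with a positive target, let $a,a'\in[0,1]$ be the fractions of the two named bidders' values for $S_b$ that are still free. Each has mean $e^{-t}$ and is decreasing in the set of clocks that have rung. Harris's inequality gives
\[
\mathbf E[\min(a,a')]\ge\mathbf E[aa']\ge e^{-2t}.
\]
Allowing for the failure event, the expected revenue from configurations is at least
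\[
\sum_br_bx_b\int_0^{0.999}\big(e^{-2t}-O(\eps)\big)\,dt\ge(0.432-O(\eps))\sum_br_bx_b.
\]

Finally, consider a demand $(V,r)$ of a heavy bundle $g$. The bundle receives item $j$ with probability $(1-e^{-0.999})y_{gj}\ge0.63y_{gj}$. So its value, truncated outside $B_g$, has mean at least $0.63\max(r,Y)$. For $j\ne j'$, let $\mu\le1$ be the $x$-mass of the configurations containing both. The events that $g$ receives $j$ and $j'$ have covariance
\[
y_{gj}y_{gj'}\iint_{[0,0.999]^2}e^{-t-t'}\big(e^{\mu\min(t,t')}-1\big)\,dt\,dt'\le2\mu\,y_{gj}y_{gj'},
\]
because the integrand is at most $\mu e^{-\max(t,t')}$. The variance of the value is therefore at most
\[
\eps rY+2\sum_bx_bY(S_b)^2\le3\eps\max(r,Y)^2.
\]
By Chebyshev's inequality, with probability $1-O(\eps)$ the rounding succeeds and every demand of $g$ reaches half its target.

In total we earn at least $(0.432-O(\eps))OPT$ in expectation. This exceeds $OPT/2.32$ when $\eps$ is small.
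\end{proof}

\section{Future Work}

We have not determined the best ratio for revenue. With known valuations, the first question is whether the margin in Theorem~\ref{thm:main} can be made independent of $c$. If instead every ratio above $e/(e-1)$ is attainable in polynomial time, then under ETH the exponents of those algorithms must tend to infinity.

The second question is to narrow the range between $e/(e-1)+\gamma_0$ and $2.32$ for three profiles, and to decide whether Theorem~\ref{thm:three} holds with two.

\end{document}
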